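\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Reg}{\mathrm{R}}
\newcommand{\UCB}{\mathsf{UCB}}

\title{A Short Proof of the $p$-Mean Regret Bounds\\ for Stochastic Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $p$-mean regret of a bandit algorithm is the amount by which the power mean of its per-round expected rewards falls short of the best arm's mean. \citet{krishna} bounded this quantity for their \textsc{Explore-Then-UCB} algorithm for all $p\le 1$, with separate arguments for negative, zero and positive $p$. We give one short, self-contained proof for the whole range. It takes expectations first, and then uses a single integral to compare $p$-mean regret with ordinary regret. The algorithm and its exploration periods are unchanged, and the hypothesis is weaker. With $k$ arms and horizon $T$, the proof gives regret $\tilde O\big(\sqrt{k^{\max\{1,|p|\}}/T}\big)$, with constants that depend on neither $p$ nor the instance. This recovers the original bounds for $0\le p\le1$ and improves them for $p<0$.
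\end{abstract}

\section{Introduction}

In a stochastic multi-armed bandit (MAB) problem, a learner pulls one of $k$ arms in each of $T$ rounds and receives a random reward from that arm. The usual objective is the average reward. When each round serves a different person, as in a clinical trial, a good average can hide very poor treatment of a few people.

Social choice theory offers a family of objectives that are sensitive to such treatment \citep{moulin}. For $p\le1$, the $p$-mean welfare of utilities $u_1,\dots,u_T\ge0$ is
\[
W_p(u)=\Big(\frac1T\sum_{t=1}^T u_t^p\Big)^{1/p}\quad(p\ne0),
\qquad
W_0(u)=\Big(\prod_{t=1}^T u_t\Big)^{1/T},
\]
where $W_p(u)=0$ if $p<0$ and some $u_t=0$. Let $\mu_i$ be the mean of arm $i$, let $\mu^*=\max_i\mu_i$, and let $I_t$ be the arm pulled in round $t$. The \emph{$p$-mean regret} is
\begin{equation}\label{eq:def}
\Reg^p_T=\mu^*-W_p(u),\qquad\text{where } u_t=\E[\mu_{I_t}].
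\end{equation}
The case $p=1$ is average regret, and $p=0$ is the Nash regret of \citet{barman}.

\citet{krishna} introduced \eqref{eq:def} and analyzed uniform exploration followed by the upper confidence bound (UCB) rule. Their main result, Theorems 4--6 of their paper, is the third column of Table~\ref{tab:results}. We prove all of it with one lemma and one calculation.

\begin{table}[ht]
\centering
\caption{Summary of results. Both regret columns refer to the same algorithm and periods.}
\label{tab:results}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{clll}
\toprule
$p$-range & Explore period $\tilde T$ & \citet{krishna} & Theorem~\ref{thm:main}\\
\midrule
$0<p\le1$ & $16\sqrt{Tk^p\log T/\log k}$ & $\tilde O(\sqrt{k/T})$ & $O(\sqrt{k\log T/T})$\\
$p=0$ (Nash) & $16\sqrt{Tk\log T/\log k}$ & $\tilde O(\sqrt{k/T})$ & $O(\sqrt{k\log k\log T/T})$\\
$-1\le p<0$ & $16\sqrt{T\log T/k^{|p|}}$ & $\tilde O(k^{3/4}T^{-1/4})$ & $O(\sqrt{k\log T/T})$\\
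$p<-1$ & $16\sqrt{T\log T/k^{|p|}}$ & $\tilde O(k^{1/2}T^{-1/(4|p|)})$ & $O(\sqrt{k^{|p|}\log T/T})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Our Contributions}

The original analysis consists of three proofs, and the one for negative $p$ splits again at $p=-1$. Each proof uses Jensen's inequality to move the expectation outside a power or product. It then conditions on a good event, regroups the rounds by arm, and expands the result with Bernoulli- or Weierstrass-type inequalities.

We leave the expectations where \eqref{eq:def} puts them. The probabilistic part of the proof is then the textbook analysis of UCB plus one binomial tail bound, and it does not involve $p$. The rest is a deterministic inequality about the numbers $u_t$.

\begin{itemize}
\item \emph{One argument covers every $p\le1$.} A few lines give inequality \eqref{eq:master}, and each row of Table~\ref{tab:results} follows by substituting $\tilde T$. The Jensen step, the regrouping and the product expansions are not needed.
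\item \emph{The bounds are uniform.} The original proofs require $p\ge4/\sqrt{kT}$ when $p>0$, and $|p|\ge4/(kT)^{3/4}$ when $p<0$. For $p<0$ they also carry a term $2/(T\min_i\mu_i^{|p|})$. All three come from the failure probability of the good event, which we dispose of before any power is taken.
\item \emph{The statement is stronger.} Only the best arm needs a lower bound on its mean, and the rate in $T$ is $\tilde O(T^{-1/2})$ for every $p$.
\end{itemize}

\section{Related Work}

\paragraph{Fairness in Multi-Armed Bandits}
\citet{barman} obtained Nash regret $\tilde O(\sqrt{k/T})$ using uniform exploration and a specialized index. Two observations that we use come from their work and that of \citet{krishna}: a uniform pull earns at least $\mu^*/k$ in expectation, and after enough exploration an optimistic rule pulls only good arms.

\citet{sarkarA} removed the lower bound on the means by stopping exploration adaptively. For fixed $p<0$ they obtain $\tilde O(\sqrt{k^{|p|+1}/T})$. Their Nash analysis keeps the Jensen step and the product expansions, and adds estimates for the stopping time. \citet{sarkarB} showed that $\sqrt{k^{\max\{1,|p|\}}/T}$ is, up to logarithms, the minimax rate for fixed $p<0$ and sub-Gaussian rewards. Their algorithm interleaves a harmonic exploration schedule with pulls of a certified safe arm. The rate in Theorem~\ref{thm:main} was thus already known for a different algorithm, which does not need our Assumption~\ref{ass:main}. Neither paper reproves the bounds for \textsc{Explore-Then-UCB}.

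The argument closest to ours is that of \citet{ghosh}, for a trajectory-wise Nash regret and another algorithm. It bounds Nash regret through the average of $\log(\mu^*/\mu_{I_t})$, charges each exploration round its worst-case cost, and linearizes the logarithm in later rounds. At $p=0$ our deterministic step has the same form. That proof works on sample paths and so depends on $\min_i\mu_i$. It also needs concentration bounds for two classes of arms and two stopping-time lemmas, none of which appear here.

\paragraph{$p$-Mean Welfare}
The function $\phi$ in our proof is the negative of the classical isoelastic utility. Identity \eqref{eq:ede} is the description of the $p$-mean as an equally distributed equivalent income \citep{atkinson}. For $p<0$, the per-round penalty $x^p-1$ used by \citet{sarkarB} is a multiple of $\phi$. Our contribution is the short route from these known ingredients to the full theorem.

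\paragraph{Other related work}
\citet{sawarni} studied Nash regret in linear bandits. \citet{sarkarC} sharpened their bound and extended it to $p$-mean regret.

\section{Preliminaries}

Throughout, $k\ge2$ and $T\ge3$, logarithms are natural, and $L=\log T\ge1$. Rewards lie in $[0,1]$, so $0\le\Reg^p_T\le\mu^*\le1$. We fix an optimal arm $i^*$.

We use the standard model in which $T$ independent rewards are drawn in advance for each arm, and the $s$-th pull of an arm reveals its $s$-th reward \citep{lattimore}. Let $\hat\mu_{i,s}$ be the average of the first $s$ rewards of arm $i$. Let $n_{i,t}$ be the number of pulls of arm $i$ \emph{before} round $t$.

The only result we quote is the inequality of \citet{hoeffding} for averages of independent $[0,1]$-valued variables: for fixed $i$, $s$ and $\varepsilon>0$,
\begin{equation}\label{eq:hoeffding}
\Prob\{|\hat\mu_{i,s}-\mu_i|>\varepsilon\}\le2e^{-2s\varepsilon^2}.
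\end{equation}

\section{The \textsc{Explore-Then-UCB} Algorithm}

Algorithm~\ref{alg:eucb} samples uniformly in rounds $t\le\tilde T$ (Phase~I). In the remaining rounds (Phase~II) it follows a version of the UCB rule of \citet{auer}. The period $\tilde T$ need not be an integer. Ties are broken arbitrarily, and an arm that has never been pulled has index $+\infty$.

\begin{algorithm}[ht]
\caption{\textsc{Explore-Then-UCB} \citep{krishna}}\label{alg:eucb}
\begin{algorithmic}
\State \textbf{Parameters:} $k$, $T$ and $\tilde T>0$.
\For{$t=1,\dots,T$}
\If{$t\le\tilde T$}
\State Pull an arm $I_t$ drawn uniformly from $[k]$, independently of the past.
\Else
\State Pull an arm $I_t$ maximizing $\UCB_{i,t}=\hat\mu_{i,n_{i,t}}+4\sqrt{L/n_{i,t}}$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

We need a single assumption.

\begin{assumption}\label{ass:main}
The optimal mean satisfies $\mu^*\ge48\sqrt{kL/\tilde T}$.
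\end{assumption}

\begin{remark}\label{rem:weaker}
The two assumptions of \citet{krishna} are
\[
\mu_i\ge32\sqrt{\frac{kL\sqrt{\log k}}{T^{1/4}}}\quad\text{for all } i\in[k],
\qquad
\tilde T\ge8k\log(Tk)+\frac{16\,T^{1/4}}{\sqrt{\log k}}.
\]
Multiplying the square of the first by the second gives $\mu_i^2\tilde T\ge128^2kL$ for every arm. They therefore imply Assumption~\ref{ass:main}.
\end{remark}

\subsection{Regret Analysis}

In Phase~I the optimal arm is pulled with probability $1/k$, so $u_t\ge\mu^*/k$. The next lemma contains everything we use about Phase~II.

\begin{lemma}[Expected rewards in Phase II]\label{lem:ucb}
Under Assumption~\ref{ass:main},
\[
\textup{(a)}\quad u_t\ge\frac{\mu^*}{\sqrt2}\ \text{ for all }\ \tilde T<t\le T,
\qquad\qquad
\textup{(b)}\quad\sum_{\tilde T<t\le T}(\mu^*-u_t)\le13\sqrt{kTL}.
\]
\end{lemma}

Both parts come from the usual optimism inequality for UCB. Appendix~\ref{app:lemma} gives the complete proof.

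\section{Regret analysis of $p$-mean regret for $p\le1$}

\begin{theorem}\label{thm:main}
Let $p\le1$ and $r=\max\{1,|p|\}$. Run \textsc{Explore-Then-UCB} with the period $\tilde T$ of Table~\ref{tab:results}, and suppose that Assumption~\ref{ass:main} holds. Then
\[
\Reg^p_T\le
\begin{cases}
46\sqrt{k^{r}L/T} & \text{when } p\ne0,\\[4pt]
\big(16\sqrt{\log k}+19\big)\sqrt{kL/T} & \text{when } p=0.
\end{cases}
\]
In particular, all the bounds of \citet{krishna} in Table~\ref{tab:results} hold under their assumptions.
\end{theorem}

\begin{proof}
Put $x_t=u_t/\mu^*$ and $w=W_p(x)$, so that $\Reg^p_T=\mu^*(1-w)$. We have $x_t\in[1/k,1]$ in Phase~I and, by Lemma~\ref{lem:ucb}(a), $x_t\in[1/\sqrt2,1]$ in Phase~II. Hence $w\in(0,1]$. For $z\in(0,1]$ define
\[
\phi(z)=\int_z^1s^{p-1}\,ds.
\]
This equals $(1-z^p)/p$ when $p\ne0$ and $-\log z$ when $p=0$. The definition of $W_p$ therefore says that
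\begin{equation}\label{eq:ede}
\phi(w)=\frac1T\sum_{t=1}^T\phi(x_t).
\end{equation}
Since $p\le1$, the integrand lies between $1$ and $z^{p-1}$, so
\begin{equation}\label{eq:sandwich}
1-z\le\phi(z)\le z^{p-1}(1-z).
\end{equation}
Each Phase~I round has $\mu^*\phi(x_t)\le\phi(1/k)$, because $\phi$ is decreasing and $\mu^*\le1$. Each Phase~II round has $\mu^*\phi(x_t)\le2^{(1-p)/2}(\mu^*-u_t)$, by the upper bound in \eqref{eq:sandwich}. The lower bound in \eqref{eq:sandwich}, identity \eqref{eq:ede} and Lemma~\ref{lem:ucb}(b) now give
\begin{equation}\label{eq:master}
\Reg^p_T\ \le\ \mu^*\phi(w)\ =\ \frac1T\sum_{t=1}^T\mu^*\phi(x_t)
\ \le\ \frac{\tilde T}{T}\,\phi(1/k)+13\sqrt{\frac{2^{1-p}kL}{T}}.
\end{equation}

It remains to substitute $\tilde T$. For $p=0$, the claim follows from $\phi(1/k)=\log k$ and $13\sqrt2<19$. For $p\ne0$, every period in Table~\ref{tab:results} is at most $20\,k^{p/2}\sqrt{TL}$, because $16/\sqrt{\log2}<20$. Since $\sinh(y)/y$ is even and increases with $|y|$,
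\[
k^{p/2}\phi(1/k)=\frac{2\sinh(\frac p2\log k)}{p}\le\frac{2\sinh(\frac r2\log k)}{r}\le k^{r/2}.
\]
Also $2^{1-p}k\le4\cdot2^{r-1}k\le4k^r$. So \eqref{eq:master} is at most $(20+26)\sqrt{k^rL/T}$.

For the last assertion, Remark~\ref{rem:weaker} supplies Assumption~\ref{ass:main}, and the rows with $p\ge0$ are immediate. For $p<0$, since $\Reg^p_T\in[0,1]$,
\[
\Reg^p_T\le(\Reg^p_T)^{1/(2r)}\le7\,k^{1/4}(L/T)^{1/(4r)}.
\]
This is $\tilde O(k^{3/4}T^{-1/4})$ when $-1\le p<0$, and $\tilde O(k^{1/2}T^{-1/(4|p|)})$ when $p<-1$.
\end{proof}

\begin{remark}
For $-1\le p<0$, the original bound $\tilde O(k^{3/4}T^{-1/4})$ holds on every instance. Indeed, if Assumption~\ref{ass:main} fails, then
$\Reg^p_T\le\mu^*<48\sqrt{kL/\tilde T}\le12\,k^{3/4}(L/T)^{1/4}$.
\end{remark}

\section{Conclusion}

All the $p$-mean guarantees of \textsc{Explore-Then-UCB} follow from \eqref{eq:master}. An exploration round costs at most $\phi(1/k)$, and a later round costs at most $2^{(1-p)/2}$ times its ordinary regret. The inequality holds for any period that satisfies Assumption~\ref{ass:main}. It uses UCB only through Lemma~\ref{lem:ucb}, so it also applies to any other second-phase algorithm with those two properties.

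\appendix
\section{Proof of the Supporting Lemma}\label{app:lemma}

\begin{proof}[Proof of Lemma~\ref{lem:ucb}]
We may assume $\tilde T<T$, since otherwise Phase~II is empty. Put $m=\tilde T/(4k)$. Assumption~\ref{ass:main} says that $6\sqrt{L/m}\le\mu^*/4$. As $\mu^*\le1$, this gives $m\ge576L$ and $T>\tilde T\ge2304k$.

Let $G$ be the event that every arm is pulled at least $m$ times in Phase~I and that $|\hat\mu_{i,s}-\mu_i|\le2\sqrt{L/s}$ for all $i\in[k]$ and $s\in[T]$. The number $Z$ of Phase~I pulls of a given arm is binomial, with $\lfloor\tilde T\rfloor\ge2km$ trials and success probability $1/k$. Hence
\[
\Prob\{Z<m\}\le2^m\,\E[2^{-Z}]\le2^m\Big(1-\frac1{2k}\Big)^{2km}\le(2/e)^m\le T^{-7}.
\]
By \eqref{eq:hoeffding} and a union bound, $\Prob\{G^c\}\le kT^{-7}+kT\cdot2T^{-8}\le1/T$.

Write $N_t=n_{I_t,t}$ for the number of earlier pulls of the arm chosen in round $t$. On $G$, every Phase~II round has $N_t\ge m$ and
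\begin{equation}\label{eq:optimism}
\mu^*\le\UCB_{i^*,t}\le\UCB_{I_t,t}\le\mu_{I_t}+6\sqrt{L/N_t}.
\end{equation}

(a) On $G$, inequality \eqref{eq:optimism} gives $\mu_{I_t}\ge\mu^*-6\sqrt{L/m}\ge\frac34\mu^*$. Off $G$ we still have $\mu_{I_t}\ge0$. Thus $u_t\ge\frac34(1-\frac1T)\mu^*\ge\mu^*/\sqrt2$.

(b) On $G$, the Phase~II counts $N_t$ are positive integers, and each value occurs at most once per arm. The $j$-th smallest of them is therefore at least $j/k$. By \eqref{eq:optimism},
\[
\sum_{\tilde T<t\le T}(\mu^*-\mu_{I_t})\le6\sum_{j=1}^T\sqrt{kL/j}\le12\sqrt{kTL}\qquad\text{on } G.
\]
Off $G$ the sum is at most $T$, which adds at most $T\,\Prob\{G^c\}\le1\le\sqrt{kTL}$ to its expectation.
\end{proof}

\end{document}
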